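# The Trade-off between Rank and Speed for Decomposition Methods in Strongly Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method solves a large optimization problem through a sequence of small subproblems. For a smooth, strongly convex cost over positive semidefinite matrices with $k$ linear equations, a subproblem of order $q$ changes the current feasible solution by a matrix of rank at most $q$. We study how the worst-case speed depends on $q$, for fixed matrix order and condition number. There are explicit thresholds $q_j(k)\sim 2\sqrt{jk}$ such that, for $q_j(k+1)\le q<q_{j+1}(k)$, feasible rank-$q$ updates with sufficient decrease need $\Theta(\varepsilon^{-1/(3j)})$ steps to reach accuracy $\varepsilon$. If the cost is only required not to exceed its initial value, the number is $\Theta(\varepsilon^{-1/(4j)})$ for all $q_j(k)\le q<q_{j+1}(k)$. The lower bounds hold for every selection policy, and the matching upper bounds are existence results. For exactly solved subproblems, we design a policy whose guaranteed gain per iteration has the best possible exponent for every $q$ from $q_1(k)$ to $2k+1$.

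## 1 Introduction

The decomposition method was developed for the quadratic programs behind support vector machines. List and Simon [8] showed that working sets of size $k+1$ make it converge on essentially every convex quadratic program with $k$ equations and box constraints. They closed by asking how efficiency, speed and generality trade off, and whether the method extends to a wider class of problems without much loss. We take up this question for semidefinite optimization, measuring efficiency by the order of the subproblems.

*Example 1.* Repairing an indefinite kernel matrix $F$ under linear side conditions leads to the nearest-point problem
$$\min_X\ \tfrac12\|X-F\|^2\quad\text{s.t.}\quad \langle A_i,X\rangle=v_i\ \ (i=1,\dots,k),\quad X\succeq0 . \tag{1}$$
Metric learning with a smooth convex loss and a Frobenius regularizer has the same form with another strongly convex cost.

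For such problems, the counterpart of a working set is a *working subspace* of dimension at most $q$. For vector problems, size $k+1$ already gives polynomial iteration bounds, by the rate certifying technique of Hush and Scovel [7] as extended in [9]. It also gives linear convergence under an error bound [13]. Matrices behave differently. Dimension about $2\sqrt k$ suffices for convergence, and the worst-case speed then improves along a staircase that ends at dimension $2k+2$. Our subject is the shape of this staircase.

For smooth, strongly convex costs and feasible iterates, we prove the following.

- **Number of steps.** We find the worst-case exponent for two classes of rank-$q$ methods, both containing every decomposition method (Theorem 1). For the class with sufficient decrease, at most two values of $q$ per stair are left open. In particular, let $q=\lfloor c\sqrt k\rfloor$ with $c>2$, $c^2/4\notin\mathbb N$ and $k$ large. Then the number of steps with sufficient decrease is $\Theta\big(\varepsilon^{-1/(3\lfloor c^2/4\rfloor)}\big)$. The upper bounds use knowledge of the optimal solution and serve to show that the lower bounds are sharp.
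- **Gain per iteration.** For exactly solved subproblems and every $q$ on the staircase, an explicit policy reduces a gap $\Delta$ by $\Omega(\Delta^{1+1/m})$, where $m=m(k,q)$ is an explicit integer. No policy guarantees a better exponent (Theorem 2).
- **Fixed instances.** Dimension $\sqrt{12(k+1)}$ gives linear convergence on every instance, without strict complementarity, at a rate that depends on the instance (Theorem 3). The hard instances in our polynomial lower bounds vary with $\varepsilon$.

The closest earlier work concerns Frank–Wolfe methods over the spectrahedron, where the only equation fixes the trace. Garber [4] introduced local decompositions of one semidefinite matrix relative to another, and steps that exchange a rank-one component for a nearby one. Our policy builds on such exchanges. Linear rates are known with updates whose rank reaches that of the solution [1, 3], and with rank-one computations, first under strict complementarity [5] and recently without it [6]. Low-rank corrections under general equations are studied in [10]. The scale $\sqrt k$ comes from the rank bound of Barvinok [2] and Pataki [11], and the splitting of a direction into small feasible pieces follows the conformal realizations used in [13].

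These papers analyze particular algorithms or the rank of solutions. We ask what any sequence of feasible updates of a given rank can achieve. The answer depends on how many different orders of magnitude in the spectrum of the iterate one update can serve. Our lower bounds do not cover methods that leave the feasible region or rescale the whole iterate, as Frank–Wolfe steps do.

## 2 Definitions, Notations and Basic Facts

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm of a vector.

### 2.1 Strongly Convex Semidefinite Optimization

An *instance* consists of a cost $f:\mathbb S^n\to\mathbb R$, a linear map $\mathcal A:\mathbb S^n\to\mathbb R^k$ and a starting point $X^0\succeq0$. The problem is
$$\min_X f(X)\quad\text{s.t.}\quad \mathcal A(X-X^0)=0,\quad X\succeq0 .$$
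We assume that $f$ is strongly convex with Lipschitz gradient. The optimal solution is $X^*$, and the *gap* of a feasible $X$ is $\Delta(X)=f(X)-f(X^*)$.

By rescaling $X$ and $f$, we may and always do assume that the instance is *normalized*:

- $\nabla f$ is $1$-Lipschitz and $f$ is $(1/\kappa)$-strongly convex;
- $\Delta(X^0)\le1$;
- every feasible $X$ with $f(X)\le f(X^0)$ satisfies $X\preceq I$.

Strong convexity gives $\|X-X^*\|\le\sqrt{2\kappa\Delta(X)}$ for feasible $X$. Throughout, $K:=1152\,n^2\kappa$.

### 2.2 Subproblems Induced by Working Subspaces

Given a feasible $X$ and a subspace $V\subseteq\mathbb R^n$ of dimension at most $q$, the *subproblem* minimizes $f(X+D)$ over all feasible $X+D$ with $\operatorname{range}D\subseteq V$. Taking a Schur complement turns it into a semidefinite problem of order $\dim V$. The *decomposition method* repeatedly selects $V$ and moves to the solution of the subproblem.

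A *run of rank $q$* is a sequence $X^0,X^1,\dots$ of feasible points with $\operatorname{rank}(X^{s+1}-X^s)\le q$. It is *safe* if $f(X^s)\le f(X^0)$ for all $s$. It is a *descent run* if
$$f(X^s)-f(X^{s+1})\ \ge\ \frac1{2\kappa}\|X^{s+1}-X^s\|^2\qquad\text{for all } s. \tag{2}$$

Descent runs are safe. The decomposition method produces a descent run under every policy. Indeed, optimality in the subproblem gives $\langle\nabla f(X^{s+1}),X^s-X^{s+1}\rangle\ge0$, and strong convexity yields (2). This is the argument of [8, Lemma 4].

### 2.3 The Thresholds

A *type* is a pair $(\ell,\sigma)$ from the ordered list
$$(0,2),\ (1,0),\ (1,1),\ (1,2),\ (2,0),\ (2,1),\ (2,2),\ \dots$$
With the maximum taken over nonnegative integers $p_g$, put
$$Q_k(\ell,\sigma)=\max\Big\{2\sum_{g=1}^{\ell}p_g+\sum_{g=\ell+1}^{\ell+\sigma}p_g\ :\ \sum_{g=1}^{\ell+\sigma}\frac{p_g(p_g+1)}2\le k+1\Big\}. \tag{3}$$
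Since $p+p'\le2\max\{p,p'\}$, these numbers are nondecreasing along the list. They are at most $2k+2$, with equality exactly when $\ell\ge k+1$. For $j\ge1$ define
$$q_j(k)=\begin{cases}Q_k(j/2,\,0)&\text{if $j$ is even,}\\ Q_k((j-1)/2,\,2)&\text{if $j$ is odd.}\end{cases}$$
Then
$$2\sqrt{j(k+1)}-3j\ \le\ q_j(k)\ \le\ 2\sqrt{j(k+1)},\qquad q_j(k+1)\le q_j(k)+2. \tag{4}$$

To see this, note that the coefficients $o_g\in\{1,2\}$ of the $p_g$ in (3) satisfy $\sum o_g^2=2j$ and $\sum o_g\le j+1$. The upper bound is then Cauchy–Schwarz. For the lower bound take $p_g=\max\{0,\lfloor o_g\sqrt{(k+1)/j}-\frac12\rfloor\}$. For the last inequality, lower one positive $p_g$ by one.

### 2.4 Two Basic Facts

The first fact pairs the rank-one components of two nearby matrices so that long components move little. The eigenvector argument in its proof is classical [12].

**Lemma 1.** *Let $X,Y\succeq0$, $\delta>0$ and $\|Y-X\|\le\delta$. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $X$ with eigenvalues $\lambda_i$. Put*
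$$x_i=X^{1/2}u_i,\qquad y_i=(Y^{1/2}-X^{1/2})u_i,\qquad \rho_i=\max\{1,\lambda_i/\delta\}.$$
*Then $X=\sum x_ix_i^\top$ and $Y=\sum(x_i+y_i)(x_i+y_i)^\top$. Moreover $|x_i|^2\le\rho_i\delta$ and $|y_i|^2\le\delta/\rho_i$.*

*Proof.* Only the bound on $y_i$ needs an argument. Let $R=X^{1/2}$, $R'=Y^{1/2}$ and $T=R'-R$. Then $Y-X=R'T+TR$, and $\langle R'T,TR\rangle=\operatorname{tr}(TR'T\,R)\ge0$. Hence $\|TR\|\le\delta$, so $\lambda_i|y_i|^2=|TRu_i|^2\le\delta^2$.

If $v$ is a unit eigenvector of $T$ with eigenvalue $\xi$, then
$$\delta\ge|v^\top(Y-X)v|=|\xi|\,v^\top(R'+R)v\ge\xi^2 .$$
So $|y_i|^2\le\delta$ as well. □

An *atom system* of type $(\ell,\sigma)$ consists of $\ell+\sigma$ families. Family $g$ has a Euclidean parameter space $E_g$, a homogeneous quadratic map $D_g:E_g\to\mathbb S^n$ and a positive definite quadratic form $N_g$. We call $D_g(v)$ an *atom* of *weight* $N_g(v)$. The atoms have rank at most two in $\ell$ of the families and rank at most one in the other $\sigma$.

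Both $D_g(v)$ and $N_g(v)$ are linear in $vv^\top$. A finite sum of atoms is therefore described by a tuple $W=(W_g)$ of positive semidefinite matrices. Its value $D(W)$ and total weight $N(W)$ are linear in $W$. The second fact is the rank reduction of [2, 11] in the form we need.

**Lemma 2.** *Let $W\ne0$ be a positive semidefinite tuple satisfying $k'$ homogeneous linear equations. Then $W$ is a sum of at most $\sum_g\dim E_g$ nonzero positive semidefinite tuples $W^\nu$ that satisfy the same equations and have $\operatorname{rank}D(W^\nu)\le Q_{k'}(\ell,\sigma)$.*

*Proof.* Let $p_g=\operatorname{rank}W_g$. Suppose $\sum p_g(p_g+1)/2>k'+1$. By counting dimensions, some nonzero symmetric tuple $H$, supported on the ranges of the $W_g$, satisfies the equations and $N(H)=0$. Such an $H$ is not positive semidefinite. Moving from $W$ along $H$ as far as possible therefore lowers the total rank and preserves the weight.

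Repeating this, we reach a solution $W'\neq0$, supported on the ranges of the $W_g$, whose ranks satisfy the constraint in (3) with $k'$ in place of $k$. Since $W'_g$ is a sum of $\operatorname{rank}W'_g$ rank-one matrices, $\operatorname{rank}D(W')\le Q_{k'}(\ell,\sigma)$. Subtract from $W$ the largest multiple of $W'$ that keeps it positive semidefinite. The total rank drops, and induction finishes the proof. □

## 3 Analysis of the Number of Steps

Two things limit a low-rank step. Its Frobenius norm must be small enough for the cost to behave well, and its size relative to the iterate must be small enough for feasibility. Suppose we tolerate a loss of a factor $a$ in the first respect and $b$ in the second. We show that rank $q_j(k)$ then handles a spectrum whose range has ratio $(ab)^j$. We also show that, up to constants, no rank below $q_{j+1}(k)$ does better. The exponents follow by balancing $a$ and $b$.

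### 3.1 Splitting a Direction

**Lemma 3.** *Let $X\ne Y$ be feasible with $X\preceq I$ and $\|Y-X\|\le\delta$. Let $a,b\ge1$ and $(ab)^j\ge1/\delta$. Then $Y-X$ is a sum of at most $(j+1)n$ matrices $D_\nu$ of rank at most $q_j(k)$ such that, for some positive $w_\nu$ with sum $1$,*
$$\mathcal AD_\nu=0,\qquad\|D_\nu\|\le9na\delta\,w_\nu,\qquad D_\nu\succeq-9nb\,w_\nu(X+Y). \tag{5}$$
*If rank $q_j(k+1)$ is allowed, then for any given $G\in\mathbb S^n$ we can also achieve*
$$\langle G,D_\nu\rangle=w_\nu\langle G,Y-X\rangle. \tag{6}$$

*Proof.* Put $\theta=ab$ and $M=X+Y$. On the range of $M$ define $|v|_M^2=v^\top M^+v$, where $M^+$ is the pseudoinverse. Then $vv^\top\preceq|v|_M^2M$.

Consider the *levels* $c=\theta^{j-1},\theta^{j-3},\dots$ with nonnegative exponents. For each positive exponent, take the family of atoms $xy^\top+yx^\top$ with $x,y\in\operatorname{range}M$ and weight
$$N_c(x,y)=\frac{|x|^2/c+c|y|^2}{a\delta}+\frac{|x|_M^2+|y|_M^2}{b}.$$
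If $j$ is odd, the exponent $0$ occurs. For it, take the two families $vv^\top$ and $-vv^\top$ with $v\in\operatorname{range}M$ and weight $|v|^2/(a\delta)+|v|_M^2/b$. With $v=(x\pm y)/\sqrt2$, they represent $xy^\top+yx^\top$ at total weight $N_1(x,y)$. The system has the type that defines $q_j$, and every positive semidefinite $W$ satisfies
$$\|D(W)\|\le a\delta\,N(W),\qquad D(W)\succeq-b\,N(W)\,M. \tag{7}$$

Apply Lemma 1 and put $\bar x_i=x_i+y_i/2$. Then $Y-X=\sum(\bar x_iy_i^\top+y_i\bar x_i^\top)$ and $|\bar x_i|^2\le\frac94\rho_i\delta$. Both $x_ix_i^\top$ and $(x_i+y_i)(x_i+y_i)^\top$ are $\preceq M$. Hence $\bar x_i,y_i$ lie in the range of $M$, with $|\bar x_i|_M\le1$ and $|y_i|_M\le2$.

Since $1\le\rho_i\le\theta^j$, some level $c$ has $\rho_i/c=\theta^s$ with $|s|\le1$. For $\omega^2=b^{-s}$ we get $\omega^2\rho_i/c=a^s$, so
$$N_c(\omega\bar x_i,\,y_i/\omega)\le\tfrac94+1+1+4\le9 .$$
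Thus $Y-X=D(W)$ for some $W$ with $N(W)\le9n$.

Apply Lemma 2 with the $k$ equations $\mathcal AD(\cdot)=0$. Put $D_\nu=D(W^\nu)$ and $w_\nu=N(W^\nu)/N(W)$. Then (7) gives (5). For (6), add the equation $N(W)\langle G,D(\cdot)\rangle=\langle G,Y-X\rangle N(\cdot)$, which $W$ satisfies. □

### 3.2 A Family of Hard Instances

Fix a type $(\ell,\sigma)$ and a maximizer $(p_g)$ in (3), and let $n=Q_k(\ell,\sigma)$. Partition the coordinates as follows.

- For $i\le\ell$ there are two blocks $U_i,Z_i$, each of size $p_i$.
- If $\sigma\ge1$ there is a block $P_+$ of size $p_{\ell+1}$.
- If $\sigma=2$ there is a block $P_-$ of size $p_{\ell+2}$.

Empty blocks are allowed. Given $e>0$ and a small $\delta>0$, put
$$\lambda_i=\delta\,\theta^{\,e+2(i-1)}\qquad(i=1,\dots,\ell),$$
where, if $\ell\ge1$, the number $\theta\ge1$ is determined by $\lambda_\ell=\frac12$.

We define three matrices by listing their nonzero blocks.

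- $X^0$ is diagonal, with $\lambda_iI$ on $U_i$ and $\delta I$ on $P_-$.
- $S$ is diagonal, with $\lambda_iI$ on $Z_i$.
- $J$ has $I$ in the positions $(U_i,Z_i)$, $(Z_i,U_i)$ and $(P_+,P_+)$, and $-I$ in position $(P_-,P_-)$.

Let $\mathcal L$ be the space of all $E\in\mathbb S^n$ for which some number $h=h(E)$ satisfies
$$E_{U_iZ_i}+E_{Z_iU_i}=2hI\ \ (i\le \ell),\qquad E_{P_+P_+}=hI,\qquad E_{P_-P_-}=-hI .$$
Its codimension is $\sum p_g(p_g+1)/2-1\le k$, so $\mathcal L=\ker\mathcal A$ for some $\mathcal A$ with $k$ rows. On $\mathcal L$ we have $\langle J,E\rangle=nh$, and hence $\|E\|^2\ge nh^2$. The cost is
$$f(X^0+E)=\tfrac12\|E\|^2+\langle S,E\rangle-2\delta\langle J,E\rangle .$$
Up to an additive constant, this is a nearest-point problem (1), with $\kappa=1$ and $f(X^0)=0$.

**Lemma 4.** *We have $\frac34n\delta^2\le\Delta(X^0)\le2n\delta^2$. Every feasible $X=X^0+E$ with $f(X)\le0$ and $h=h(E)$ satisfies*
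$$0\le h\le4\delta,\qquad \|E\|^2\le4n\delta h,\qquad\langle S,X\rangle\le2n\delta h,\qquad -f(X)\le 2n\delta h. \tag{8}$$
*In particular, the instance is normalized when $\delta$ is small.*

*Proof.* For feasible $X$ we have $\langle S,E\rangle=\langle S,X\rangle\ge0$. Together with $\|E\|^2\ge nh^2$, this gives (8) and $f(X)\ge\frac12nh^2-2n\delta h\ge-2n\delta^2$.

Now let $E$ be $\delta J$ plus the diagonal matrix with entries $\delta^2/\lambda_i$ on $Z_i$. Then $X^0+E$ is feasible. Since $\lambda_i\ge\delta$ and $\sum_{i\le\ell}p_i\le n/2$, its cost is at most $(\frac34+\frac12-2)n\delta^2$. □

So progress requires increasing $h$. The next lemma shows that a singular update hardly changes $h$. We write $[\cdot]$ for the indicator of a condition.

**Lemma 5.** *Let $\ell\ge1$. Let $X,X'$ be feasible with cost at most $0$, and suppose $D=X'-X$ is singular. Put $H=\max\{h(X-X^0),h(X'-X^0)\}$. Let $a,b\ge1$ with $ab=\theta$, and let $\beta,\gamma>0$ with $\beta\gamma=\theta^{-e/2}$. Then*
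$$|h(D)|\le C_0\Big(\|D\|\big(\tfrac1a+\gamma^2+[\sigma\ge1]\gamma\big)+\sqrt{\delta H}\big(\tfrac1b+[\sigma=2]\beta\big)+H\big(\beta^2+[\sigma\ge1]\beta\big)\Big),$$
*where $C_0\ge1$ depends only on $n$. If $\ell=0$, every singular $D\in\mathcal L$ has $h(D)=0$.*

*Proof.* Put $\gamma_i=\gamma a^{1-i}$. Let $\Gamma$ be diagonal with entries $\gamma_i$ on $U_i$, $1/\gamma_i$ on $Z_i$, and $1$ on $P_\pm$.

Let $D_0$ keep the entries of $D$ in the positions $(U_i,Z_i)$, $(Z_i,U_i)$ and $(P_+\cup P_-)\times(P_+\cup P_-)$, and be zero elsewhere. Passing to $\Gamma D\Gamma$ does not change these entries. Blockwise multiplication shows that
$$JD_0+D_0J=2h(D)I .$$
For a unit vector $v$ in the kernel of $\Gamma D\Gamma$, we obtain
$$0=v^\top J\,\Gamma D\Gamma\,v=h(D)+v^\top J(\Gamma D\Gamma-D_0)v .$$
As $J$ is orthogonal, $|h(D)|\le\|\Gamma D\Gamma-D_0\|$. For $\ell=0$ the right-hand side vanishes.

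For $\ell\ge1$ we bound the remaining entries. By (8) and $\lambda_i\ge\delta$, the diagonal entries of $X$ and $X'$ are $O(\lambda_i)$ on $U_i$ and $O(\delta H/\lambda_i)$ on $Z_i$. They are at most $H$ on $P_+$ and at most $\delta$ on $P_-$. Each entry of $D$ is bounded by $\|D\|$. By semidefiniteness of $X$ and $X'$, it is also bounded by twice the geometric mean of the two corresponding diagonal bounds. Using $\gamma_i\sqrt{\lambda_i}=b^{i-1}\sqrt\delta/\beta$, we get:

| Position | Bound on the entries of $\Gamma D\Gamma$ |
|---|---|
| $(U_i,U_{i'})$ | $\Vert D\Vert\gamma^2$ |
| $(U_i,P_\pm)$ | $\Vert D\Vert\gamma$ |
| $(U_i,Z_{i'})$, $i>i'$ | $\Vert D\Vert a^{i'-i}\le\Vert D\Vert/a$ |
| $(U_i,Z_{i'})$, $i<i'$ | $O(\sqrt{\delta H}\,b^{\,i-i'})=O(\sqrt{\delta H}/b)$ |
| $(Z_i,Z_{i'})$ | $O(H\beta^2)$ |
| $(Z_i,P_+)$ | $O(H\beta)$ |
| $(Z_i,P_-)$ | $O(\sqrt{\delta H}\,\beta)$ |

Up to transposition, these are all the positions of $\Gamma D\Gamma-D_0$ that can be nonzero. □

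### 3.3 The Main Theorem

**Theorem 1.** *Let $k\ge0$ and $j\ge1$. Put $\alpha=3$ for descent runs and $\alpha=4$ for safe runs.*

*(a) Let $q\ge q_j(k+1)$ for descent runs, and $q\ge q_j(k)$ for safe runs. On every normalized instance with $\Delta=\Delta(X^0)>0$, there is such a run of rank $q$ that reaches gap at most $\Delta/2$ within*
$$O\Big(jn^3\kappa\big(\Delta^{-1/(\alpha j)}+\log(n/\Delta)\big)\Big)$$
*steps. The implied constant is absolute.*

*(b) Let $q<q_{j+1}(k)$. For every sufficiently small $\varepsilon$, there is a normalized nearest-point instance with $n\le2k+2$ and $\varepsilon\le\Delta(X^0)\le3\varepsilon$ on which every such run of rank $q$ needs $\Omega(\varepsilon^{-1/(\alpha j)})$ steps to halve the gap. The implied constant depends only on $k$ and $j$.*

*(c) If $q<q_1(k)$, there is an instance on which every safe run of rank $q$ stays at a non-optimal starting point.*

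*Proof of (a).* Write $X=X^0$, $D=X^*-X$ and $X_t=X+tD$. We proceed in rounds, each leading from some $X_t$ to $X_{t+\eta}$, and stop as soon as $\Delta(X_t)\le\Delta/2$. Until then, convexity gives $t<\frac12$ and, with $G=\nabla f(X_t)$,
$$f(X_t)\le f(X)-t\Delta,\qquad\langle G,D\rangle\le-\Delta/2 .$$
A round uses a splitting $D=\sum D_\nu$ with $\mathcal AD_\nu=0$ and $\|D_\nu\|\le Aw_\nu$, where the $w_\nu$ are positive with sum $1$. It performs the updates $\eta D_\nu$ one after another.

*Cost during a round.* For descent runs we use splittings that satisfy (6). Every intermediate point $Z$ has $\|\nabla f(Z)-G\|\le\eta A$. Therefore
$$f(Z+\eta D_\nu)-f(Z)+\tfrac12\|\eta D_\nu\|^2\le\eta w_\nu\big(-\Delta/2+2\eta A^2\big).$$
So (2) holds provided that
$$\eta A^2\le\Delta/4. \tag{9}$$

For safe runs we do not have (6). Instead we order the pieces by increasing $\langle G,D_\nu\rangle/w_\nu$. An initial sum $P$ whose $w_\nu$ add up to $w$ then has $\langle G,P\rangle\le-w\Delta/2$. Hence
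$$f(X_t+\eta P)\le f(X)-t\Delta-\eta w\Delta/2+\eta^2A^2w^2/2 .$$
So the round is safe if (9) holds, and also if
$$\eta^2A^2\le2t\Delta. \tag{10}$$

*The first round.* Use the atom families $vv^\top$ and $-vv^\top$, each with weight $|v|^2$. Apply Lemma 2 to $W=(X^*,X)$ exactly as at the end of the proof of Lemma 3. Since $N(W)\le2n$, we get at most $2n$ pieces with $A=2n$. Their rank is at most $q_1(k)$, or $q_1(k+1)$ if (6) is required.

Every partial sum of these pieces is $\succeq-X$. Thus $\eta=\Delta/(16n^2)$ keeps all iterates feasible, and it satisfies (9).

*The later rounds.* Put $\delta=\sqrt{2\kappa\Delta}$ and $\theta=\Delta^{-1/(2j)}\ge1$. At $X_t$ choose
$$b=\max\{1,(t\theta^2)^{1/\alpha}\},\qquad a=\theta/b,\qquad\eta=\frac t{Kb}.$$
Then $a,b\ge1$ and $(ab)^j\ge1/\delta$. Lemma 3 applies to $X$ and $Y=X^*$, and gives $A=9na\delta$, so that $A^2\le Ka^2\Delta/4$.

We have $X_t\succeq t(X+X^*)$ and $9nb\eta\le t$. By (5), all iterates of the round are feasible. Since $b^\alpha\ge t\theta^2$,
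$$\eta A^2\le\frac{t\theta^2}{b^3}\cdot\frac\Delta4\le\frac\Delta4\quad(\alpha=3),\qquad\qquad\eta^2A^2\le\frac{t\theta^2}{b^4}\cdot\frac{t\Delta}{4K}\le2t\Delta\quad(\alpha=4).$$
These are (9) and (10).

*Counting.* The step $\eta$ is nondecreasing in $t$. So $t$ doubles within $K\max\{1,(t\theta^2)^{1/\alpha}\}+1$ rounds. Summing over the doublings from $\Delta/(16n^2)$ to $\frac12$ gives $O\big(K(\theta^{2/\alpha}+\log(n/\Delta))\big)$ rounds. Each has at most $(j+1)n$ steps, and $\theta^{2/\alpha}=\Delta^{-1/(\alpha j)}$.

*Proof of (b).* Take the hard instance of the type that defines $q_{j+1}(k)$, with $\frac34n\delta^2=\varepsilon$. If $j$ is odd, then $\sigma=0$ and we set $e=1$. If $j$ is even, then $\sigma=2$ and we set $e=2$. In both cases $e+2(\ell-1)=j$, so $\theta=(2\delta)^{-1/j}$.

Every update $D_s$ is singular, because $q<n$. Apply Lemma 5 with $\gamma=a^{-e/2}$, $\beta=b^{-e/2}$ and $H\le4\delta$. For all $a,b\ge1$ with $ab=\theta$, it gives
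$$|h(D_s)|=O\big(\|D_s\|/a+\delta/b\big).$$
By Lemma 4, a point whose gap is at most half the initial one has $h\ge3\delta/16$. If it is reached after $T$ steps, then
$$\frac1a\sum_{s<T}\|D_s\|+\frac{T\delta}b=\Omega(\delta). \tag{11}$$

In a safe run, (8) gives $\|D_s\|=O(\delta)$. With $a=b=\sqrt\theta$, (11) yields $T=\Omega(\theta^{1/2})$.

In a descent run, (2) gives $\sum\|D_s\|^2\le4n\delta^2$, so $\sum\|D_s\|=O(\delta\sqrt T)$. With $a=\theta^{1/3}$ and $b=\theta^{2/3}$, (11) yields $T=\Omega(\theta^{2/3})$. Since $\theta=\Theta(\varepsilon^{-1/(2j)})$, both claims follow.

*Proof of (c).* Take the hard instance of type $(0,2)$. By Lemma 5, every iterate has $h=0$. By (8), it equals $X^0$. □

**Corollary 1.** *Fix $k$, $n\ge2k+2$ and $\kappa\ge1$. Consider the least number of rank-$q$ steps that reach gap $\varepsilon$, in the worst case over normalized instances of order at most $n$ and condition number at most $\kappa$. As $\varepsilon\to0$, this number is*

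- *$\Theta(\varepsilon^{-1/(3j)})$ for descent runs, if $q_j(k+1)\le q<q_{j+1}(k)$;*
- *$\Theta(\varepsilon^{-1/(4j)})$ for safe runs, if $q_j(k)\le q<q_{j+1}(k)$.*

*Proof.* Apply (a) repeatedly. The instance stays normalized when the starting point improves. The gaps at the starts of the stages exceed $\varepsilon$ and decrease at least geometrically, so the step counts sum to the stated order. For the lower bound apply (b) with $2\varepsilon$. □

By (4), this gives the formula for $q=\lfloor c\sqrt k\rfloor$ stated in the introduction.

*Example 2.* For $k=100$, the thresholds $q_1,\dots,q_5$ are $19,26,32,38,42$. For $k=101$ only the third changes, to $33$. So for $k=100$ the exponent for descent runs is $\frac13$ for $19\le q\le25$, $\frac16$ for $26\le q\le31$, $\frac19$ for $33\le q\le37$, and $\frac1{12}$ for $38\le q\le41$.

## 4 A Low-Rank Witness of Sub-optimality

The runs in Theorem 1(a) are planned in advance and do not solve subproblems. We now give a policy for the decomposition method itself. It uses only the current point and its gradient. As in [8], it is driven by a family of witness functions.

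Fix a type $(\ell,\sigma)$ and a feasible $X$. Given a radius $\tau>0$ and levels $c_1,\dots,c_\ell\ge1$, consider the following atom system. Its parameters are $y,z\in\mathbb R^n$, and $x$ stands for $X^{1/2}z$.

| Family | Atom | Weight |
|---|---|---|
| exchange, one per level $c$ | $(x+y)(x+y)^\top-xx^\top$ | $\lvert z\rvert^2+(\lvert x\rvert^2/c+c\lvert y\rvert^2)/\tau$ |
| addition, if $\sigma\ge1$ | $yy^\top$ | $\lvert y\rvert^2/\tau$ |
| removal, if $\sigma=2$ | $-xx^\top$ | $\lvert z\rvert^2+\lvert x\rvert^2/\tau$ |

Define the witness
$$C_{\tau,c}(X)=\max\big\{-\langle\nabla f(X),D(W)\rangle\ :\ W\succeq0,\ N(W)\le1,\ \mathcal AD(W)=0\big\}-2\tau^2 .$$
Evaluating it is a linear semidefinite program with $k+1$ constraints.

Every atom has norm at most $2\tau$ times its weight. So $N(W)\le1$ implies $\|D(W)\|\le2\tau$. It also implies $\sum|z|^2\le1$ over the atoms, whence
$$X+D(W)\succeq X^{1/2}\Big(I-\sum zz^\top\Big)X^{1/2}\succeq0 .$$
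For an optimal $W$, the point $X+D(W)$ is thus feasible and has cost at most $f(X)-C_{\tau,c}(X)$.

If the witness is positive, split an optimal $W$ by Lemma 2 and rescale the piece with the best ratio of objective value to weight. This gives an optimal $W$ with $\operatorname{rank}D(W)\le Q_k(\ell,\sigma)$.

The *policy of type $(\ell,\sigma)$* acts as follows at a non-optimal $X$.

1. Choose $\tau$ and the levels so that $C_{\tau,c}(X)$ is at least half of its supremum.
2. Take an optimal $W$ with $\operatorname{rank}D(W)\le Q_k(\ell,\sigma)$, and select $V=\operatorname{range}D(W)$.

The supremum is at most $\Delta(X)$, and the proofs below show that it is positive. Solving the subproblem gains at least half of it.

**Lemma 6.** *Let $X$ have gap $\Delta>0$ and eigenvalues $\lambda_i$. Put $\delta=\sqrt{\Delta/K}$ and $\rho_i=\max\{1,\lambda_i/\delta\}$. Suppose that $\varphi\ge1$ and the levels satisfy:*

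- *for each $i$, either $c\varphi^{-3}\le\rho_i\le c\varphi$ for some level $c$, or $\sigma=2$ and $\rho_i\le\varphi$;*
- *if $\sigma=0$, one of the levels equals $\varphi$.*

*Then $C_{\tau,c}(X)\ge2\Delta/(K\varphi^2)$ for $\tau=\delta/\varphi$.*

*Proof.* Put $d=\sqrt{2\kappa\Delta}=48n\kappa\delta$ and $Y=X+(\delta/d)(X^*-X)$. Then $Y$ is feasible and $\|Y-X\|\le\delta$. We represent each term $(x_i+y_i)(x_i+y_i)^\top-x_ix_i^\top$ from Lemma 1 with weight at most $6\varphi^2$.

Suppose first that $c\varphi^{-3}\le\rho_i\le c\varphi$. Put $\omega^2=\max\{1,c/(\varphi\rho_i)\}$. Then $\omega^2\le\varphi^2$ and $\omega^2\rho_i/c\in[1/\varphi,\varphi]$. So the exchange atom with $(z,y)=(\omega u_i,y_i/\omega)$ has weight at most
$$\omega^2+\varphi\Big(\frac{\omega^2\rho_i}c+\frac c{\omega^2\rho_i}\Big)\le3\varphi^2 .$$
It leaves the remainder $(1-\omega^{-2})y_iy_i^\top$. This is an addition atom or, if $\sigma=0$, an exchange atom of level $\varphi$ with $z=0$. In either case its weight is at most $\varphi^2$.

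Otherwise $\sigma=2$ and $\rho_i\le\varphi$. One removal and one addition then have total weight at most $1+\varphi\rho_i+2\varphi(\rho_i+1/\rho_i)\le6\varphi^2$.

So $(Y-X)/(6n\varphi^2)$ has a representation of weight at most $1$. By convexity, $-\langle\nabla f(X),Y-X\rangle\ge\delta\Delta/d=24n\delta^2$. Hence $C_{\tau,c}(X)\ge4\delta^2/\varphi^2-2\tau^2=2\delta^2/\varphi^2$. □

Put
$$m(\ell,0)=4\ell-2,\qquad m(\ell,1)=4\ell,\qquad m(\ell,2)=4\ell+1 .$$
Along the list of types, $m$ takes the values $1,2,4,5,6,8,9,\dots$

**Theorem 2.** *Let $q_1(k)\le q\le2k+1$. Let $(\ell,\sigma)$ be the last type with $Q_k(\ell,\sigma)\le q$, and let $m=m(\ell,\sigma)$.*

*(a) On every normalized instance, the decomposition method with the policy of this type uses subspaces of dimension at most $q$ and satisfies*
$$\Delta(X^{s+1})\le\Delta(X^s)-\big(\Delta(X^s)/K\big)^{1+1/m}. \tag{12}$$
*It reaches gap $\varepsilon$ within $\lceil mK(K/\varepsilon)^{1/m}\rceil$ iterations.*

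*(b) For every sufficiently small $\varepsilon$, there is a normalized nearest-point instance with $n\le2k+2$ and $\varepsilon\le\Delta(X^0)\le3\varepsilon$ on which every feasible update of $X^0$ of rank at most $q$ gains only $O(\varepsilon^{1+1/m})$. The implied constant depends only on $k$.*

*Proof.* (a) In Lemma 6 we have $\delta<1$. With $\varphi=\delta^{-1/m}$, all $\rho_i$ lie in $[1,\varphi^m]$. Take $c_g=\varphi^{m+3-4g}$ for $g=1,\dots,\ell$. If $\ell\ge1$, the intervals $[c_g\varphi^{-3},c_g\varphi]$ cover $[\varphi^{m-4\ell},\varphi^m]$.

For $\sigma\le1$ this contains $[1,\varphi^m]$, and for $\sigma=0$ the last level is $\varphi$. For $\sigma=2$, including the type $(0,2)$, every uncovered $\rho_i$ is at most $\varphi$. So Lemma 6 applies. The gain is at least $\delta^2/\varphi^2$, which is (12).

By (12) and $(1-u)^{-1/m}\ge1+u/m$, the quantity $(K/\Delta(X^s))^{1/m}$ grows by at least $1/(mK)$ per iteration. This gives the iteration bound.

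(b) Let $(\ell',\sigma')$ be the next type, so that $Q_k(\ell',\sigma')>q$. Take its hard instance with $\frac34n\delta^2=\varepsilon$, and with $e=\frac12,1,2$ for $\sigma'=0,1,2$ respectively. In each case $e+2(\ell'-1)=m/2$, so $\theta=\Theta(\varepsilon^{-1/m})$.

Let $X^0+D$ be feasible with $f(X^0+D)\le0$ and $\operatorname{rank}D\le q$, and put $h=h(D)$. In Lemma 5 we then have $H=h$, and (8) gives $\|D\|=O(\sqrt{\delta h})$. Choose $a=b=\sqrt\theta$ and
$$\gamma=4C_0\theta^{-1/4}\ \text{ if }\sigma'=0,\qquad\gamma=4C_0\theta^{-1/2}\ \text{ if }\sigma'\ge1 .$$
Then $\beta\le1/(4C_0)$ in all cases, and $\beta\le\theta^{-1/2}$ if $\sigma'=2$. Lemma 5 gives $h\le O(\sqrt{\delta h/\theta})+h/2$, so $h=O(\delta/\theta)$. By (8), the gain is at most $2n\delta h=O(\varepsilon/\theta)$. □

The proof of (12) applies to every type. Once dimension $2k+2$ is allowed, we may use any number of levels. Lemma 6 with $\varphi=2$ then gives a gain of $\Delta/(4K)$, which is why the staircase ends there.

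The hard instances spread their spectrum over many orders of magnitude. Near the solution of a fixed instance only two clusters remain, and a much smaller dimension suffices.

**Theorem 3.** *The policy of type $(1,2)$ uses subspaces of dimension at most $\sqrt{12(k+1)}$ and converges linearly on every normalized instance. More precisely, let the nonzero eigenvalues of $X^*$ lie in $[\lambda,\chi\lambda]$, where $\lambda>0$ and $\chi\ge1$. Put $\varphi=\max\{48n\kappa,(3\chi)^{1/4}\}$. As soon as $\Delta(X^s)\le\lambda^2/(8\kappa)$,*
$$\Delta(X^{s+1})\le\Big(1-\frac1{K\varphi^2}\Big)\Delta(X^s).$$

*Proof.* The dimension bound is (4) with $j=3$. By (12) with $m=5$, the stated gap is reached after finitely many iterations. From then on, $\|X^s-X^*\|\le d\le\lambda/2$, with $d$ and $\delta$ as in Lemma 6.

By Weyl's inequality, every eigenvalue of $X^s$ lies in $[0,d]$ or in $[\lambda/2,3\chi\lambda/2]$. In the first case $\rho_i\le d/\delta=48n\kappa\le\varphi$. In the second case $c\varphi^{-3}\le\rho_i\le c\varphi$ for the level $c=\varphi^3\lambda/(2\delta)\ge1$. Lemma 6 completes the proof. □

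## 5 Final Remarks and Open Problems

On the stair $q_j(k)\le q<q_{j+1}(k)$, the integer $m$ of Theorem 2 lies between $2j-2$ and $2j$. So an analysis that bounds the gain of each iteration by a function of the current gap, as rate certifying arguments do, cannot give an exponent below $1/(2j)$. Yet descent runs achieve $1/(3j)$ once $q\ge q_j(k+1)$. They do so by first moving away from the boundary of the cone and then using the room they have created.

Three questions remain open.

- **Exactly solved subproblems.** The best exponent for the total number of iterations lies between $1/(3j)$ and $1/m$. We have not determined it. The difficulty is that exact minimization may use up the room on which the faster runs depend.
- **The remaining values of $q$.** For descent runs, Corollary 1 omits $q_j(k)\le q<q_j(k+1)$. By (4) these are at most two values per stair, but near $q=2k$ they can fill the whole stair. They arise because (6) acts as one additional equation.
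- **Running time.** We have counted iterations and bounded the order of the subproblems. We have not optimized the dependence on $n$ and $\kappa$, and we claim no bound on the time needed for selection. It would be valuable to reach the exponent $1/(3j)$ with a method that uses only a few eigenvector computations per step.
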